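# Power of Locally Coherent Samples: Learning Rapidly Mixing Energy-Based Models with One Hidden ReLU Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct quantum access to a target distribution is expected to help generative learning, but generalization bounds do not say whether a good model can be found efficiently. We study densities whose energy is a quadratic form plus a one-hidden-layer ReLU network. Assuming polynomial bounds on the size, weights, second moment and Poincaré constant, we prove that both the score and a generator accurate in total variation can be learned from quantum samples in polynomial time. The neurons may have either sign, be arbitrarily close, and nearly cancel. The samples need logarithmically many qubits per coordinate, and they need to be coherent only over an inverse-polynomial distance. Assuming worst-case quantum hardness of lattice problems, the score cannot be learned in polynomial time from classical samples, even for strongly log-concave members of the class. When the quadratic part is strongly convex and the output weights are nonnegative, the same separation holds for learning a state preparation circuit.

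## I. Introduction

Generative learning aims to turn examples from an unknown distribution $\mathbb Q$ into a procedure that produces new ones. Energy-based models write $\mathbb Q\propto e^{-f}$ and parameterize the energy $f$ by a neural network. With one hidden layer they are products of experts, a standard model of natural signals [2, 3]. When the model mixes rapidly, knowing $f$ suffices for sampling. The difficulty is to find $f$, since the hidden weights enter the likelihood in a nonconvex way.

A quantum learner may receive the target as a state. Du et al. [1] considered two such encodings, the pure state $\sum_x\sqrt{\mathbb Q(x)}|x\rangle$ and the diagonal mixed state. They showed that swap tests evaluate a kernel loss on these states, bounded the generalization error of its minimizer, and proposed state preparation as an application. Their bounds do not address the cost of finding the minimizer, and their analysis of continuous targets uses classical samples.

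This leaves two questions. Does quantum access make training tractable for a neural model class that is otherwise hard? And since one encoding is fully coherent while the other is merely a classical sample, how much coherence is needed?

We answer both questions for one-hidden-layer ReLU energies with polynomially bounded size, weights, second moment and Poincaré constant.

- An inverse-polynomial coherence length suffices to learn the score and a generator in polynomial time (Theorem 1). The learner measures each copy in the position or the Fourier basis. It uses the observed momentum directions as hidden weights and then solves a convex program.
- Without coherence, the score cannot be learned in polynomial time unless worst-case lattice problems are easy (Theorem 2).
- For a strongly convex subclass, locally coherent samples yield a circuit that prepares the pure encoding. Under the same lattice assumption, classical samples do not (Theorem 3).

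We are not aware of an earlier polynomial-time learner for this class from passive samples, classical or quantum. The closest algorithm is that of Chen, Klivans and Meka [4], who learn arbitrary one-hidden-layer ReLU networks under Gaussian inputs from chosen value queries. We follow their plan of locating kinks and then regressing, but we have neither labels nor queries. Quantum examples are known to help in supervised learning of periodic neurons [5] and halfspaces [6]. For generative learning, an oracle separation between quantum and classical examples is given in [7].

That a singular surface produces high frequencies along its normal is a basic fact about wavefront sets [8]. It also explains the momentum tails of gases with contact interactions [9], and Liu used it in quantum algorithms for finding centers [10]. Our technical contribution is a quantitative converse with polynomial dependence on the dimension: neurons whose directions rarely appear in the momentum distribution sum to an almost affine function. It needs no separation between neurons and survives entanglement with an environment.

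Section II proves this converse, and Sec. III derives the learning theorem. Section IV gives the two separations, and Sec. V discusses limitations. The Supplementary Material (SM) treats discretization and sampling.

## II. Momentum of locally coherent samples

Let $d\ge2$. We consider densities $\mathbb Q\propto e^{-f}$ on $\mathbb R^d$ with

$$f(x)=\tfrac12x^\top Ax+b\cdot x+\sum_{j=1}^k a_j|\ell_j(x)|,\qquad \ell_j(x)=w_j\cdot x-c_j, \tag{1}$$

where $A$ is symmetric and $|w_j|=1$. Since $2\,\mathrm{ReLU}(t)=t+|t|$, this covers every one-hidden-layer ReLU network with biases.

**Definition 1 (Regular targets).** For $B\ge2$, the target is *$B$-regular* if:

1. $d$, $k$, $\|A\|$, $|b|$, $\sum_j|a_j|$ and $\max_j|c_j|$ are at most $B$;
2. $\mathbb E_{\mathbb Q}|x|^2\le B^2$;
3. $\mathrm{Var}_{\mathbb Q}(v)\le B\,\mathbb E_{\mathbb Q}|\nabla v|^2$ for every locally Lipschitz $v\in L^2(\mathbb Q)$.

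The last condition is the Poincaré inequality, and it is what we mean by rapid mixing. It allows nonconvex energies. For convex $f$ it follows from the second condition after replacing $B$ by $O(B^2)$ [11].

For a power of two $\Xi$, divide $[-\Xi,\Xi)^d$ into cubes $c$ of side $1/\Xi$ with centers $x_c$. Each coordinate then uses $1+2\log_2\Xi$ qubits.

**Definition 2 (Locally coherent samples).** A *$B$-coherent sample* of $\mathbb Q$ is the first register of the normalized state proportional to

$$\sum_c\sqrt{\mathbb Q(c)}\;|c\rangle\,|g(x_c)\rangle .$$

Here $g$ is a fixed, unknown map from $\mathbb R^d$ to the unit vectors of a separable Hilbert space, with $\|g(x)-g(x')\|\le B|x-x'|$.

Constant $g$ gives the pure encoding, denoted $|\mathbb Q\rangle$. Scalar $g$ gives a state with an unknown Lipschitz phase. The choice $\langle g(x),g(x')\rangle=e^{-B^2|x-x'|^2/2}$ gives dephasing beyond distance $1/B$. For a standard Gaussian target in the continuum limit, this last state has fidelity only $(1+2B^2)^{-d/2}$ with the pure encoding.

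Throughout, $\mathbb Q$ is $B$-regular and $g$ is as above. The symbol $\mathsf P$ denotes a quantity bounded by $B^{C}$ for an absolute constant $C$, which may change between lines. We write $\|\cdot\|$ for the $L^2(dx)$ norm, $\widehat\Phi$ for the unitary Fourier transform, $\bar p=p/|p|$, and

$$\|\Phi\|_\pm=\|(1+|p|^2)^{\pm1/2}\,\widehat\Phi\|$$

for the dual Sobolev norms. Put $\psi=\sqrt{\mathbb Q}$ and $\Psi=\psi g$. The *momentum distribution* $\mathbb M$ has density $\|\widehat\Psi(p)\|^2$. SM A shows that the quantum Fourier transform produces an outcome in any set $E$ with probability at least $\mathbb M(E)-\mathsf P/\Xi$.

We need three elementary facts. First, let $\delta_j$ be surface measure on the hyperplane $\ell_j=0$, and let $\nu_j=\psi\delta_j$. Taking the divergence of $\nabla\psi=-\frac12\psi\nabla f$ gives, as distributions,

$$-\Delta\psi=\sum_ja_j\nu_j-V\psi,\qquad V=\tfrac14|\nabla f|^2-\tfrac12\operatorname{Tr}A. \tag{2}$$

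Second, $|\nabla f|\le B(|x|+2)$. The Poincaré inequality for truncations of $|x|^2$ gives $\mathbb E_{\mathbb Q}|x|^4\le B^4+4B^3$. Hence

$$\|\psi\|_+,\ \|\nabla\Psi\|,\ \|V\psi\|\le\mathsf P. \tag{3}$$

Third, let $\Phi_H$ be the restriction of $\Phi$ to a hyperplane $H=\{w\cdot x=c\}$, and write $p=sw+q$ with $q\perp w$. Then $\widehat{\Phi_H}(q)=(2\pi)^{-1/2}\int e^{isc}\,\widehat\Phi(sw+q)\,ds$. Cauchy–Schwarz with weight $1+|p|^2$ yields the trace inequality

$$\int\sqrt{1+|q|^2}\;|\widehat{\Phi_H}(q)|^2\,dq\le\tfrac12\|\Phi\|_+^2 . \tag{4}$$

Integrating over parallel hyperplanes shows that the union of slabs $S_r=\{x:\min_j|\ell_j(x)|\le r\}$ satisfies

$$\int_{S_r}|\Phi|^2\le kr\,\|\Phi\|_+^2,\qquad\text{and in particular}\qquad \mathbb Q(S_r)\le\mathsf Pr. \tag{5}$$

The first lemma says that the environment cannot move much of the kinetic energy of $\psi$ far in momentum space.

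**Lemma 1.** Let $E=-E$ be a measurable subset of $\{|p|\le T\}$, and let $E^\varrho$ be its $\varrho$-neighborhood. Then

$$\|\mathbf 1_E\,|p|\,\widehat\psi\|\le(T+\varrho)\sqrt{\mathbb M(E^\varrho)}+\mathsf P/\varrho .$$

*Proof of Lemma 1.* Take a probability density $\varphi$ with Fourier support in the ball of radius $\varrho/2$ and with $\int|y|\varphi(y)\,dy\le\mathsf P/\varrho$. A product of rescaled copies of $(\sin t/t)^4$ will do. The function $g_\varrho=\varphi*g$ has norm at most one and is uniformly within $\mathsf P/\varrho$ of $g$.

Since $g$ has unit norm, $\nabla\psi=\operatorname{Re}\langle g,\nabla\Psi\rangle$. Split $\nabla\Psi=U+U'$, where $U$ is the part with Fourier support in $E^\varrho$. Then

$$\nabla\psi=\operatorname{Re}\langle g_\varrho,U\rangle+\operatorname{Re}\langle g-g_\varrho,\nabla\Psi\rangle+\operatorname{Re}\langle g_\varrho,U'\rangle .$$

The first term has norm at most $\|U\|\le(T+\varrho)\sqrt{\mathbb M(E^\varrho)}$. The second has norm at most $\mathsf P/\varrho$ by Eq. (3). The Fourier transform of $\langle g_\varrho,U'\rangle$ vanishes on $E$. So does that of its real part, because $E=-E$. ∎

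The next lemma is the main step. It bounds the *net* kink in a set of directions, so cancellations between neurons cause no difficulty.

**Lemma 2.** Let $\eta,\beta\in(0,1]$. Let $m:S^{d-1}\to[-1,1]$ be even and $(3/\eta)$-Lipschitz, and suppose that

$$\mathbb M\{p:\operatorname{dist}(\bar p,\operatorname{supp}m)\le\eta\}\le\beta .$$

Then $\nu=\sum_ja_jm(w_j)\nu_j$ satisfies $\|\nu\|_-\le\mathsf P\beta^{1/24}/\eta$.

*Proof of Lemma 2.* We split $\nu$ into a function of moderate $L^2$ norm and a small remainder. We then use the fact that $\nu$ is supported on hyperplanes to suppress the first part.

*Estimates for one hyperplane.* Let $\psi_j$ be the restriction of $\psi$ to $\ell_j=0$. For $p=sw_j+q$,

$$\widehat{\nu_j}(p)=(2\pi)^{-1/2}e^{-isc_j}\,\widehat{\psi_j}(q).$$

Integrating over $s$ and using Eqs. (3) and (4), we find for all $T_0,T>0$ that

$$\int_{|p|<T_0}|\widehat{\nu_j}|^2\le\mathsf PT_0,\qquad \int_{|p|>T}\frac{|\widehat{\nu_j}|^2}{1+|p|^2}\le\mathsf P\int\frac{ds}{\max(T^2,s^2)}\le\frac{\mathsf P}{T}. \tag{6}$$

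Because $m$ is even, $|m(w_j)-m(\bar p)|\le3\sqrt2\,|q|/(\eta|p|)$. Also $\int|q|^2(s^2+|q|^2)^{-1}ds=\pi|q|$. Thus Eq. (4) gives

$$\int|m(w_j)-m(\bar p)|^2|\widehat{\nu_j}|^2\,dp\le\frac9{\eta^2}\int|q|\,|\widehat{\psi_j}(q)|^2dq\le\frac{\mathsf P}{\eta^2}. \tag{7}$$

*The decomposition.* Set $\varrho=\beta^{-1/6}$, $T_0=2\varrho/\eta$ and $T=\varrho^2$. By Eq. (2),

$$\widehat\nu=m(\bar p)|p|^2\widehat\psi+\Big[m(\bar p)\widehat{V\psi}+\sum_ja_j\big(m(w_j)-m(\bar p)\big)\widehat{\nu_j}\Big]. \tag{8}$$

Define $\widehat{\nu'}$ to equal $\widehat\nu$ on $|p|<T_0$, the bracket in Eq. (8) on $T_0\le|p|\le T$, and zero elsewhere. Put $\nu''=\nu-\nu'$. Equations (3), (6) and (7) give

$$\|\nu'\|\le\mathsf P\sqrt\varrho/\eta,\qquad \|\nu''\|_-\le\mathsf P/\sqrt T+\|\mathbf 1_E|p|\widehat\psi\|,$$

where $E=\{p:T_0\le|p|\le T,\ \bar p\in\operatorname{supp}m\}$.

Moving a point of $E$ by at most $\varrho$ changes its direction by at most $2\varrho/T_0=\eta$. Hence $\mathbb M(E^\varrho)\le\beta=\varrho^{-6}$, and Lemma 1 gives $\|\nu''\|_-\le\mathsf P/\varrho$.

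*Localization.* For $0<r\le1$, let $\zeta=\max(0,1-\min_j|\ell_j|/r)$. This cutoff equals one on all the hyperplanes, vanishes outside $S_r$, and is $(1/r)$-Lipschitz. For a smooth compactly supported $\Phi$, Eq. (5) gives

$$\|\zeta\Phi\|\le\mathsf P\sqrt r\,\|\Phi\|_+,\qquad\|\zeta\Phi\|_+\le\mathsf Pr^{-1/2}\|\Phi\|_+ .$$

Therefore

$$|\langle\nu,\Phi\rangle|=|\langle\nu'+\nu'',\zeta\Phi\rangle|\le\mathsf P\Big(\frac{\sqrt{\varrho r}}\eta+\frac1{\varrho\sqrt r}\Big)\|\Phi\|_+ .$$

Taking $r=\varrho^{-3/2}$ gives $\|\nu\|_-\le\mathsf P\varrho^{-1/4}/\eta$, as claimed. ∎

Rapid mixing now turns a small net kink into a nearly constant gradient.

**Lemma 3.** Let $v=\sum_j\alpha_j\operatorname{sgn}\ell_j$ with $\sum_j|\alpha_j|\le B$. Suppose that $\|\psi\,\partial_iv\|_-\le\kappa$ for every coordinate $i$. Then for every $t\in(0,1]$,

$$\sqrt{\mathrm{Var}_{\mathbb Q}(v)}\le\mathsf P\big(\sqrt t+\kappa/t\big).$$

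*Proof of Lemma 3.* Let $G$ denote convolution with the law of $y\sim N(0,t^2I)$, and set $\Phi=G(v\psi)$. The signs of all $\ell_j$ agree at $x$ and $x+y$ unless $x\in S_{|y|}$. By Eq. (5),

$$\|(v(\cdot+y)-v)\psi\|+\|(\nabla f(\cdot+y)-\nabla f)\psi\|\le\mathsf P\big(|y|+\sqrt{|y|}\big). \tag{9}$$

Together with $\|\psi(\cdot+y)-\psi\|\le|y|\,\|\nabla\psi\|$, this gives $\|\Phi-v\psi\|\le\mathsf P\sqrt t$.

Since $\nabla(v\psi)=\psi\nabla v-\frac12v\psi\nabla f$, we have

$$\big(\nabla\Phi+\tfrac12\Phi\nabla f\big)(x)=G(\psi\nabla v)(x)+\tfrac12\mathbb E_y\big[(\nabla f(x)-\nabla f(x-y))\,(v\psi)(x-y)\big].$$

The first term has norm at most $\sqrt d\,\kappa/t$, because $(1+|p|^2)e^{-t^2|p|^2}\le t^{-2}$. The second has norm at most $\mathsf P\sqrt t$ by Eq. (9). The Poincaré inequality for $\Phi/\psi$ reads

$$\min_{c\in\mathbb R}\|\Phi-c\psi\|\le\sqrt B\,\|\nabla\Phi+\tfrac12\Phi\nabla f\| .$$

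The triangle inequality now bounds $\min_c\|v\psi-c\psi\|=\sqrt{\mathrm{Var}_{\mathbb Q}(v)}$. ∎

**Remark.** Equation (2) says that $\psi$ is the ground state of $-\Delta+V-\sum_ja_j\delta_j$, and the Poincaré inequality says that its gap is at least $1/B$. The neurons act as contact interactions, which the momentum tails reveal.

## III. Generalization of the quantum learner

We measure the error of a learned energy $f_\theta$ by the Fisher divergence

$$\mathfrak R(f_\theta)=\mathbb E_{\mathbb Q}|\nabla f_\theta-\nabla f|^2 .$$

The learner has one small parameter $\sigma$. Put

$$\eta=\sigma^2,\qquad\beta=\sigma^{84},\qquad J(t)=\sqrt{t^2+\sigma^2}.$$

1. Measure $\lceil2B\beta^{-1}\ln(100B)\rceil$ samples in the Fourier basis. Let $\mathcal U$ be the set of observed directions $\bar p$.
2. Form the model
$$f_\theta(x)=\tfrac12x^\top A'x+b'\cdot x+\sum_{u\in\mathcal U}\ \sum_{c\in\eta\mathbb Z\cap[-B,B]}\theta_{u,c}\,J(u\cdot x-c),$$
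with $\|A'\|\le B$, $|b'|\le2B$ and $\sum|\theta_{u,c}|\le B$. Here $\theta$ stands for all the parameters.
3. Measure further samples in the position basis. Minimize the empirical mean of the score matching loss $|\nabla f_\theta|^2-2\Delta f_\theta$ [12], which is a convex quadratic in $\theta$.
4. Store one more position sample. Generate examples by running Langevin dynamics for $f_\theta$ from a small cube around it.

We count real arithmetic and Gaussian or uniform draws at unit cost.

**Theorem 1.** There is an absolute constant $C$ such that the following holds. Let $\mathbb Q$ be $B$-regular, let $\epsilon\in(0,1)$, and let $\Xi\ge(B/\epsilon)^C$. Given $B$, $\epsilon$ and $(B/\epsilon)^{O(1)}$ many $B$-coherent samples, the learner runs in time $\mathrm{poly}(B/\epsilon,\log\Xi)$. With probability at least $0.9$, it outputs:

1. an energy with $\mathfrak R(f_\theta)\le\epsilon^2$;
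2. a classical generator, running in time $\mathrm{poly}(B/\epsilon)$, whose output distribution is within $\epsilon$ of $\mathbb Q$ in total variation.

*Proof of Theorem 1.* We show that the model contains a good approximation of $f$, and then that score matching finds one.

*Observed directions.* Call neuron $j$ *dark* if

$$\mathbb M\{p:\operatorname{dist}(\bar p,\{\pm w_j\})\le2\eta\}\le\beta/B,$$

and *bright* otherwise. By SM A, once $\Xi\ge\mathsf P/\beta$, each Fourier measurement lands in the cone of a given bright neuron with probability at least $\beta/(2B)$. Hence, with probability at least $0.99$, every bright neuron has some $u\in\mathcal U$ within $2\eta$ of $\pm w_j$. Assume this event.

*Dark neurons.* Let $\mathcal D=\{\pm w_j:j\text{ dark}\}$. Define

$$\chi(w)=\max\big(0,1-\operatorname{dist}(w,\mathcal D)/\eta\big),\qquad f_0=\sum_ja_j\chi(w_j)|\ell_j| ,$$

with $\chi=0$ if $\mathcal D$ is empty. For coordinate vectors $e_i,e_{i'}$,

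$$\psi\,\partial_i\partial_{i'}f_0=2\sum_ja_jm(w_j)\nu_j,\qquad m(w)=\chi(w)(e_i\cdot w)(e_{i'}\cdot w).$$

This $m$ is even and $(3/\eta)$-Lipschitz. Every direction within $\eta$ of its support is within $2\eta$ of $\mathcal D$, and those directions have total $\mathbb M$-mass at most $\beta$. Lemma 2 gives

$$\|\psi\,\partial_i\partial_{i'}f_0\|_-\le\mathsf P\beta^{1/24}/\eta=\mathsf P\sigma^{3/2}.$$

Apply Lemma 3 with $t=\sigma$ to each coordinate of $\nabla f_0$. The vector $b_0=\mathbb E_{\mathbb Q}\nabla f_0$ has $|b_0|\le B$ and satisfies

$$\mathbb E_{\mathbb Q}|\nabla f_0-b_0|^2\le\mathsf P\sigma . \tag{10}$$

*Bright neurons.* Only bright neurons occur in $f-f_0$, with coefficients $a_j(1-\chi(w_j))$. By Eq. (4), the density of $\ell_j$ under $\mathbb Q$ is at most $\mathsf P$. Since $|J'(t)-\operatorname{sgn}t|^2\le\min(1,\sigma^2/t^2)$, every neuron satisfies

$$\mathbb E_{\mathbb Q}|J'(\ell_j)-\operatorname{sgn}\ell_j|^2\le\mathsf P\sigma . \tag{11}$$

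For a bright neuron, replace $\ell_j$ by $-\ell_j$ if necessary, and choose $(u,c)$ in the model with $|u-w_j|\le2\eta$ and $|c-c_j|\le\eta$. As $|J'|\le1$ and $J''\le1/\sigma$,

$$|uJ'(u\cdot x-c)-w_jJ'(\ell_j(x))|\le2\eta+\eta(2|x|+1)/\sigma .$$

The right side has $L^2(\mathbb Q)$ norm at most $\mathsf P\sigma$.

Now replace $f_0$ by $b_0\cdot x$, and replace each remaining neuron by its chosen feature. The resulting parameters $\theta^*$ are feasible, and Eqs. (10) and (11) give $\mathfrak R(f_{\theta^*})\le\mathsf P\sigma$.

*Estimation.* Integration by parts gives

$$\mathbb E_{\mathbb Q}\big[|\nabla f_\theta|^2-2\Delta f_\theta\big]=\mathfrak R(f_\theta)-\mathbb E_{\mathbb Q}|\nabla f|^2 .$$

The empirical loss is a quadratic polynomial in $\theta$ with $\mathrm{poly}(B/\sigma)$ coefficients. Each coefficient is an average of independent variables of variance at most $\mathsf P/\sigma^2$, by the fourth moment bound. Feasible parameter vectors have $\ell_1$ norm at most $\mathsf P$.

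By Chebyshev's inequality and a union bound over the coefficients, $\mathrm{poly}(B/\sigma)$ exact samples make the empirical loss uniformly $\sigma$-accurate with probability $0.99$. By SM A, all the measured positions can be coupled to exact samples with probability $0.99$ once $\Xi\ge\mathrm{poly}(B/\sigma)$.

The ellipsoid method finds a $\sigma$-approximate minimizer in polynomial time. It satisfies

$$\mathfrak R(f_\theta)\le\mathfrak R(f_{\theta^*})+3\sigma\le\mathsf P\sigma . \tag{12}$$

*Generation.* SM B derives from Eq. (12) that, except with probability $0.03$ over the stored point, the generator has total variation error at most $\mathsf P\sqrt{\sigma\ln(1/\sigma)}$.

Choose $\sigma=(\epsilon/B)^{C'}$ for a large absolute constant $C'$, and then choose $C$ large enough. Both conclusions hold, and the failure probabilities sum to $0.06$. ∎

Theorem 1 has three notable features. It does not require the neurons to be identifiable. Its quantum part is nonadaptive and acts on one copy at a time. It also applies when the samples have exponentially small fidelity with $|\mathbb Q\rangle$, so that a swap test against the correct pure state would give no usable signal.

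**Remark.** In the continuum, the dephased state described after Definition 2 is a mixture of the states $\sqrt{\mathbb Q(\cdot\mid y)}$, where $y=x+N(0,I/4B^2)$. It is thus a classical point dressed with a small coherent patch. Preparing the pure encoding of a general samplable distribution, in contrast, would solve all of statistical zero knowledge [13].

## IV. Applications with provable merits

### A. Separation from classical samples

We use the following standard assumption.

**Assumption 1.** No polynomial-time quantum algorithm solves the worst-case lattice problem GapSVP within any polynomial approximation factor.

A sample of continuous learning with errors (CLWE) is a pair $(y,z)$. The vector $y\in\mathbb R^d$ has density proportional to $e^{-\pi|y|^2}$, and $z=\gamma\,w\cdot y+e\bmod1$. The noise $e$ has density proportional to $e^{-\pi e^2/\beta_0^2}$, and the unit vector $w$ is uniformly random and common to all samples.

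Take $\gamma=2\sqrt d$ and any inverse-polynomial $\beta_0$. Bruna, Regev, Song and Tang [14] proved that efficiently distinguishing these samples from pairs with independent uniform $z$ gives an efficient quantum algorithm for GapSVP with factor $\tilde O(d/\beta_0)$.

The reduction below adapts their rejection sampling argument. Related reductions were given for score estimation [15] and for supervised one-hidden-layer networks [16]. Here the hard instances must be regular energies of the form (1).

**Theorem 2.** Under Assumption 1, no quantum algorithm does the following in time $\mathrm{poly}(B/\epsilon)$. Given $B$, $\epsilon$ and classical samples of any $B$-regular target with $A\succeq I/2$ and all $a_j\ge0$, it outputs, with probability at least $0.8$, an efficiently computable vector field $\mathbf s$ with $\mathbb E_{\mathbb Q}|\mathbf s-\nabla f|^2\le\epsilon^2$.

*Proof of Theorem 2.* Let $\lambda=\sqrt{2\pi}/\gamma$ and $t=w\cdot x$. Define $\mathbb Q_w\propto e^{-f_w}$ by

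$$f_w(x)=\tfrac12|x|^2-\tfrac14t^2+\frac\lambda4\sum_{i=-d}^d|t-i\lambda| .$$

This energy is even and $\frac12$-strongly convex. Its Poincaré constant is therefore at most $2$ [17], and its second moment is at most $2d$. For large $d$, both $\mathbb Q_w$ and the standard Gaussian are $3d$-regular targets of the stated kind.

Let $\phi(z)=\frac{\lambda^2}4\{z\}(1-\{z\})$, where braces denote the fractional part. On the slab $|t|\le d\lambda$,

$$f_w(x)=\tfrac12|x|^2+\phi(t/\lambda)+\text{constant}. \tag{13}$$

Indeed, after subtracting $\frac12|x|^2$, both sides are even in $t$ and have the same distributional second derivative. Since $d\lambda=\Theta(\sqrt d)$, the densities defined by the two sides both give this slab probability $1-e^{-\Omega(d)}$. They are thus $e^{-\Omega(d)}$-close in total variation.

Given a pair $(y,z)$, keep $x=\sqrt{2\pi}\,y$ with probability $e^{-\phi(z)}\ge1/2$. If $z$ is independent and uniform, the retained point is standard Gaussian. In the CLWE case its density is proportional to $e^{-|x|^2/2}\,\mathbb E_e\,e^{-\phi(t/\lambda+e)}$. Since $\phi$ is $1$-Lipschitz, this law is within $O(\beta_0)+e^{-\Omega(d)}$ of $\mathbb Q_w$.

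Suppose that the learner exists. Run it with $B=3d$ and $\epsilon=\lambda/1000$. It uses $n=\mathrm{poly}(d)$ samples, and we take $\beta_0=1/(dn)$, so the simulation error is $o(1)$. Draw one more retained point $x$, and accept if $|\mathbf s(x)-x|\ge\lambda/16$.

In the Gaussian case $\nabla f=x$. By Markov's inequality, we accept with probability at most $0.21$.

In the CLWE case, Eq. (13) gives $|\nabla f_w-x|=\frac\lambda4|1-2\{t/\lambda\}|$ on the slab. The law of $t$ is $o(1)$-close to a standard Gaussian in total variation, and $\lambda\to0$. So this quantity is at least $\lambda/8$ with probability $\frac12-o(1)$. By Markov's inequality again, we accept with probability at least $0.39$ for large $d$. This contradicts Assumption 1. ∎

The diagonal encoding of [1] can be prepared from classical samples. Under Assumption 1, the two forms of direct access in that work are therefore computationally inequivalent for learning the score.

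### B. Quantum state preparation

For strongly convex energies, the learner can restore the coherence that its data lack.

**Theorem 3.** Let $\mathbb Q$ be $B$-regular with $A\succeq I/B$ and all $a_j\ge0$. Let $\Xi\ge(B/\epsilon)^C$ for a large absolute constant $C$. From $\mathrm{poly}(B/\epsilon)$ many $B$-coherent samples, one can construct in time $\mathrm{poly}(\Xi)$, with probability at least $0.9$, a circuit preparing $|\mathbb Q\rangle$ within trace distance $\epsilon$. Under Assumption 1, no quantum algorithm achieves this in time $\mathrm{poly}(\Xi)$ from classical samples.

*Proof of Theorem 3.* Add the convex constraints $A'\succeq I/B$ and $\theta_{u,c}\ge0$ to the learner. The parameters $\theta^*$ remain feasible, because $a_j(1-\chi(w_j))\ge0$. Thus Eq. (12) still holds with probability $0.97$.

The learned density $\mathbb P_\theta\propto e^{-f_\theta}$ now has Poincaré constant at most $B$ [17]. Applying its Poincaré inequality to $\sqrt{\mathbb Q/\mathbb P_\theta}$ gives

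$$1-\Big(\int\sqrt{\mathbb Q\,\mathbb P_\theta}\Big)^2\le\frac B4\,\mathfrak R(f_\theta)\le\mathsf P\sigma .$$

Restricting to the box lowers the overlap by at most $B/\Xi$. Grouping into cells and normalizing can only raise it. Hence $|\mathbb P_\theta\rangle$ is within $\epsilon/2$ of $|\mathbb Q\rangle$ for suitable $C'$ and $C$.

We prepare $|\mathbb P_\theta\rangle$ by the method of Grover and Rudolph [18]. The conditional probability of each bit is a ratio of integrals of $e^{-f_\theta}$ over boxes. Since $f_\theta$ is convex and $\mathsf P\Xi$-Lipschitz there, a randomized algorithm computes such integrals in time $\mathrm{poly}(\Xi)$, with inverse-polynomial relative error and exponentially small failure probability [19]. By a union bound, one random seed works for all bit prefixes with probability $0.99$. Fixing that seed gives the circuit.

For the lower bound, suppose that classical samples sufficed. Let $n$ be the number of copies used by Theorem 1 at the desired score accuracy. Request a circuit with error $1/(100n)$ on a sufficiently fine grid with polynomial $\Xi$, and feed its outputs to Theorem 1. This learns the score with probability at least $0.9\times0.89>0.8$, contradicting Theorem 2. ∎

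## V. Discussions

For regular one-hidden-layer ReLU energies, short-range coherence reduces training to a convex program. Under a lattice assumption, it separates quantum from classical samples for learning the score and for learning a state preparation circuit. The resource lies in the data, since the lower bounds also hold for quantum computers.

The results have several limits. The polynomial exponents are large, and we have not tried to reduce them. The lower bounds do not cover a learner that outputs only a black-box classical sampler. The method relies on kinks, so it says nothing about smooth activations. It also relies on there being few kink directions, which generally fails for deeper networks.

It would be interesting to know how far rapid mixing can be relaxed. For Ising models with classical samples, learning to generate already becomes hard just beyond the spectral threshold for efficient sampling [20].

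---

# Supplementary Material

## SM A. Measurements on the finite grid

Put $h=1/\Xi$. Identify the state in Definition 2 with a normalized step function $\Psi_h$.

On each cell, the Poincaré inequality for a cube bounds the $L^2$ distance of $\psi$ from its mean by $h/\pi$ times the norm of $\nabla\psi$ on that cell. Replacing the mean by the root mean square at most doubles this distance. The part of $\psi$ outside the box has norm at most $B/\Xi$. Replacing $g(x)$ by $g(x_c)$ costs at most $B\sqrt d\,h$, and normalization at most doubles the total. Hence

$$\|\Psi_h-\Psi\|\le\mathsf P/\Xi . \tag{A1}$$

**Position.** Measure the cell and return a uniform point in it. By Eq. (A1), the result is within $\mathsf P/\Xi$ of $\mathbb Q$ in total variation.

**Momentum.** Draw $\xi$ uniformly from $[0,1)^d$ and multiply $|c\rangle$ by $e^{-i\pi\xi\cdot x_c/\Xi}$. Apply the quantum Fourier transform to each coordinate and measure $n\in\{-\Xi^2,\dots,\Xi^2-1\}^d$. Return $p=\pi(n+\xi)/\Xi$.

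Let $\alpha_c$ be the vector-valued amplitude of cell $c$. On $[-\pi\Xi,\pi\Xi)^d$, the outcome has density

$$D(p)=\Big(\frac h{2\pi}\Big)^d\Big\|\sum_c\alpha_ce^{-ip\cdot x_c}\Big\|^2 .$$

Direct integration gives

$$\|\widehat{\Psi_h}(p)\|^2=D(p)\prod_i\Big(\frac{\sin(hp_i/2)}{hp_i/2}\Big)^2\le D(p).$$

The $\mathbb M$-mass outside this momentum box is at most $\|\nabla\Psi\|^2/(\pi\Xi)^2$. Together with Eq. (A1) and Plancherel's theorem, this proves $\Pr[p\in E]\ge\mathbb M(E)-\mathsf P/\Xi$ for every measurable $E$.

## SM B. From the score to a generator

The learned energy is controlled only on average over $\mathbb Q$. We therefore start the dynamics from the data, an idea analyzed by Koehler and Vuong [21].

**The generator.** Let $x_0\sim\mathbb Q$ be the stored point, and let $\mu_{x_0}$ be uniform on $x_0+[-\sigma,\sigma]^d$. Each run draws $Y_0\sim\mu_{x_0}$ and iterates

$$Y_{i+1}=Y_i-\tau\nabla f_\theta(Y_i)+\sqrt{2\tau}\,\xi_i,\qquad \xi_i\sim N(0,I),\quad\tau=\sigma^3 .$$

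It stops at time $t_*=B^{C''}\ln(1/\sigma)$, rounded up to a multiple of $\tau$, where $C''$ is a large absolute constant. Let $K_\theta$ be the kernel of a complete run.

**A smooth reference process.** Replace $|\cdot|$ by $J$ in the neurons of Eq. (1), obtaining $\tilde f$ and $\tilde{\mathbb Q}$. Since $|\tilde f-f|\le B\sigma$, the ratio $\tilde{\mathbb Q}/\mathbb Q$ lies between $e^{-2B\sigma}$ and $e^{2B\sigma}$. Thus $\mathrm{TV}(\tilde{\mathbb Q},\mathbb Q)\le\mathsf P\sigma$, and $\tilde{\mathbb Q}$ has Poincaré constant at most $2B$. By Eqs. (11) and (12),

$$\mathbb E_{\tilde{\mathbb Q}}|\nabla f_\theta-\nabla\tilde f|^2\le\mathsf P\sigma .$$

Both gradients are $(2B/\sigma)$-Lipschitz. Let $K$ be the time-$t_*$ kernel of the diffusion $dX=-\nabla\tilde f(X)\,dt+\sqrt2\,dW$.

**Error of the dynamics.** Start $X$ from its stationary law $\tilde{\mathbb Q}$. Its mean squared displacement within one step is at most $\mathsf P\tau$. Girsanov's theorem, used as in [22], gives

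$$\mathbb E_{x\sim\tilde{\mathbb Q}}\,\mathrm{KL}\big(K(x,\cdot)\,\|\,K_\theta(x,\cdot)\big)\le\frac14\int_0^{t_*}\mathbb E\big|\nabla\tilde f(X_t)-\nabla f_\theta(X_{\tau\lfloor t/\tau\rfloor})\big|^2dt .$$

The right side is at most $\mathsf Pt_*(\sigma+\tau/\sigma^2)\le\mathsf Pt_*\sigma$.

The average of $\mu_{x_0}$ over $x_0$ is within $\mathsf P\sigma$ of $\tilde{\mathbb Q}$ in total variation, because $\|\psi(\cdot+y)-\psi\|\le|y|\|\nabla\psi\|$. Pinsker's inequality then yields

$$\mathbb E_{x_0}\mathrm{TV}(\mu_{x_0}K_\theta,\ \mu_{x_0}K)\le\mathsf P\sqrt{t_*\sigma}.$$

By Markov's inequality, a bound of the same form holds for the stored point with probability $0.99$.

**Mixing.** With probability at least $0.98$, both $|x_0|\le10B$ and $\mathbb Q(x_0)\ge(20B)^{-d}/100$ hold. The bound $|\nabla f|\le B(|x|+2)$ then gives

$$\sup\frac{\mu_{x_0}}{\tilde{\mathbb Q}}\le\exp\big(\mathsf P\ln(1/\sigma)\big).$$

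The Poincaré inequality implies [17]

$$\mathrm{TV}(\mu_{x_0}K,\ \tilde{\mathbb Q})\le e^{-t_*/(2B)}\Big(\sup\frac{\mu_{x_0}}{\tilde{\mathbb Q}}\Big)^{1/2}\le\sigma$$

for large enough $C''$. Adding the errors, the generator is within $\mathsf P\sqrt{\sigma\ln(1/\sigma)}$ of $\mathbb Q$ with probability at least $0.97$. This completes the proof of Theorem 1.
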